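\documentclass{amsart}
\usepackage[sort]{natbib}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}
\usepackage{amsmath,amssymb,cmll,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}

\newcommand{\CL}{\ensuremath{\mathsf{CL}}\xspace}
\newcommand{\FL}{\ensuremath{\mathsf{FL_e}}\xspace}
\newcommand{\MALL}{\ensuremath{\mathsf{MALL}}\xspace}
\newcommand{\R}{\ensuremath{\mathsf{R}}\xspace}
\newcommand{\KR}{\ensuremath{\mathsf{KR}}\xspace}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Judgment Aggregation in Commutative Substructural Logics]{Judgment Aggregation in Commutative Substructural Logics: A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

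\begin{abstract}
Porello showed that majority voting on additive formulas preserves consistency in linear logic and in the relevant logic \R. We determine all the commutative substructural logics in which majority voting on additive formulas, by any odd number of classically consistent individuals, has consistent outcomes. The answer is part of a trichotomy for voting rules given by winning coalitions. Depending on which of two explicit series of sequents a non-degenerate logic proves, its safe rules are constrained by the matching number, the fractional covering number, or the covering number of the winning coalitions. In particular, either majority is safe for every electorate, or every safe rule gives a joint veto to a group whose size is bounded by a constant of the logic. For individuals who are only consistent in the collective logic, we characterise the safe axiomatic extensions of \R. They include \KR, whose extensional connectives are Boolean.
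\end{abstract}

\maketitle

\section{Introduction}

Judgment aggregation (JA) asks how the views of several individuals on logically related propositions can be combined into a collective view. Its starting point is that a majority of consistent individuals may accept each member of an inconsistent set \citep{LP02}. Whether a set is inconsistent depends on the logic, so one may try to keep the majority rule and lower the standard by which its outcome is judged.

\citet{Por17} showed that this can be done. If the agenda is built from negation and the additive (extensional) conjunction and disjunction, then majority voting is safe in linear logic and in the relevant logic \R. It is safe when the individuals reason in the same logic as the group, and also when they reason in classical logic \CL. The reason is that these logics never derive a contradiction from three or more additive formulas, while any two majorities share a member. That paper also shows that weakening destroys safety and that contraction does not.

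This leaves open how strong the collective logic may be. A logic that derives contradictions from many additive premises is outside the reach of the argument, and may still be safe. One might also expect a gradual trade-off, in which stronger logics call for quotas of two thirds, three quarters, and so on.

The main contribution of this paper is a classification that answers both questions for classically consistent individuals and additive agendas. It covers every axiomatic extension $L$ of intuitionistic multiplicative additive linear logic in which not every formula is inconsistent, and every voting rule given by a family of winning coalitions. Such a logic has one of three types (Theorem~\ref{th:main}).
\begin{itemize}
\item In type I, a rule is safe exactly when any two winning coalitions meet.
\item In type II, all weighted majority rules are safe. Conversely, every safe rule admits a weighting of the individuals that gives each winning coalition a share of at least $1/m$, where $m$ depends only on $L$.
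\item In type III, all rules with an individual veto are safe. Conversely, in every safe rule some group of fewer than $m$ individuals has a joint veto, where again $m$ depends only on $L$.
\end{itemize}
The type is read off from two series of sequents. Majority is safe for all electorates exactly in types I and II. So for quota rules there is no gradual trade-off. If majority fails for one electorate, then even the rule that requires all but $m-1$ votes fails, for every electorate with at least $m$ members.

Our second contribution concerns individuals who are only required to be consistent in $L$ itself. We give a necessary and sufficient condition for the safety of majority in all involutive distributive logics with excluded middle, and hence in all axiomatic extensions of \R (Theorem~\ref{th:one}). It follows that the possibility theorem for \R extends to \KR, which validates every classical entailment between two additive formulas.

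Our method is algebraic. The main step is an amplification argument. It uses the closure of $L$ under substitution of multiplicative formulas, although these never appear in the agenda.

Section~\ref{sec:background} presents the logics and the test sequents. Section~\ref{sec:model} gives the model of JA and states the classification, which is proved in Section~\ref{sec:two}. Sections~\ref{sec:linear} and~\ref{sec:relevant} treat extensions of linear and of relevant logic, and include examples on the sharpness of the bounds. Section~\ref{sec:related} discusses related work and Section~\ref{sec:conclusion} lists open problems.

\section{Background on substructural logics}\label{sec:background}

Our base system is \FL, that is, intuitionistic multiplicative additive linear logic without the additive units. We use the connectives of \citet{Gir87}, but write $f$ for the multiplicative falsum, and we put $\neg A=A\multimap f$. A formula is \emph{additive} if it is built from variables by $\with$, $\oplus$ and $\neg$. Additive formulas are read in \CL by taking $\with$ as conjunction and $\oplus$ as disjunction.

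An \emph{algebra} is a structure $(A,\wedge,\vee,\cdot,\to,\one,f)$ in which $(A,\wedge,\vee)$ is a lattice, $(A,\cdot,\one)$ is a commutative monoid, $f\in A$, and $xy\le z$ iff $y\le x\to z$. Multiplication is then monotone and distributes over finite nonempty joins. The operations $\wedge,\vee,\cdot,\to$ interpret $\with,\oplus,\otimes,\multimap$.

We use the standard completeness theorem \citep[Chapter~2]{GJKO07}. Axiomatic extensions $L$ of \FL correspond to varieties of algebras, and $L$ proves the sequent $A_1,\dots,A_k\vdash{}$, with empty conclusion, iff
\[
h(A_1)\cdots h(A_k)\le f
\]
for every assignment $h$ in every $L$-algebra. In that case the multiset $A_1,\dots,A_k$ is \emph{inconsistent} in $L$. The logic of a class of algebras is the extension that corresponds to the variety generated by the class.

Throughout, a \emph{logic} is an axiomatic extension of \FL that is \emph{non-degenerate}, meaning that it does not prove $p\vdash{}$. We shall refer to the following laws.
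\begin{center}
\begin{tabular}{ll@{\qquad}ll}
involution & $\neg\neg x=x$ & weakening & $x\le\one$\\
contraction & $x\le x^2$ & mingle & $x^2\le x$\\
mix & $f\le\one$ & explosion & $x\wedge\neg x\le y$
\end{tabular}
\end{center}
\MALL is \FL with involution. \R is \MALL with contraction and lattice distributivity. \KR is \R with explosion \citep{ABD92}. Abelian logic \citep{MS89} is the logic of the ordered group of integers, with $0$ interpreting both $\one$ and $f$.

\subsection{Orthogonal families}

Two elements are \emph{orthogonal}, written $x\perp y$, if $xy\le f$, or equivalently $x\le\neg y$. The relation is symmetric. The elements orthogonal to a given one are closed downwards and under joins. A finite nonempty family $(x_i)_{i\in I}$ is \emph{orthogonal} if $x_i\perp x_j$ for all $i\ne j$. An element $d$ with $d\perp d$ may occur several times in such a family.

Given a finite nonempty set $I$ and variables $p_i$ for $i\in I$, let $X_i$ be the additive conjunction of $p_i$ and all $\neg p_j$ with $j\in I\setminus\{i\}$. We call the formulas $X_i$ the \emph{alternatives} indexed by $I$.

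\begin{lemma}\label{lem:alt}
In any algebra, the orthogonal families indexed by $I$ are exactly the families of values of the alternatives. Every orthogonal family extends to any larger finite index set.
\end{lemma}

\begin{proof}
For $i\ne j$ we have $h(X_i)\le h(p_i)$ and $h(X_j)\le\neg h(p_i)$, so these values are orthogonal. If $(x_i)$ is orthogonal and $h(p_i)=x_i$, then $h(X_i)=x_i$. To extend the family, let $u=\bigvee_i x_i$. The element $u\wedge\neg u$ is orthogonal to itself and to every $x_i$, so it can serve for all new indices.
\end{proof}

\subsection{Three types of logics}

The test sequents are the following, where $m\ge2$, $a>b\ge1$, and the alternatives are indexed by $\{1,\dots,m\}$:
\begin{align*}
(\alpha_m)&\qquad X_1,X_1,X_2,\dots,X_m\vdash\\
(\beta_{a,b})&\qquad \underbrace{\neg(p\with\neg p),\dots,\neg(p\with\neg p)}_{a},\ \underbrace{p\with\neg p,\dots,p\with\neg p}_{b}\vdash
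\end{align*}
By Lemma~\ref{lem:alt}, $L$ proves $\alpha_m$ iff, in all $L$-algebras,
\[
x_1^2x_2\cdots x_m\le f\quad\text{for every orthogonal family }x_1,\dots,x_m.
\]
The values of $p\with\neg p$ are exactly the elements $d$ with $d\perp d$. Hence $L$ proves $\beta_{a,b}$ iff, in all $L$-algebras,
\[
z^ad^b\le f\quad\text{whenever }d\perp d\text{ and }z\perp d.
\]

\begin{definition}
A logic is of \emph{type I} if it proves no $\alpha_m$. It is of \emph{type II} if it proves some $\alpha_m$ and no $\beta_{a,b}$. It is of \emph{type III} if it proves some $\alpha_m$ and some $\beta_{a,b}$.
\end{definition}

\section{A model of judgment aggregation}\label{sec:model}

We follow the model of \citet{Por17}. Let $N$ be a set of $n$ individuals. The \emph{complement} of a formula $A$ is $B$ if $A=\neg B$, and is $\neg A$ otherwise. An \emph{agenda} is a finite set of additive formulas, closed under complements, none of which is inconsistent by itself in the logic of the individuals. A \emph{judgment set} is a subset of the agenda. It is \emph{complete} if it contains each formula of the agenda or its complement. A \emph{profile} assigns a judgment set $J_i$ to each $i\in N$.

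Without weakening, a consistent set can have an inconsistent subset. So we call a set \emph{robustly consistent} in $L$ if none of its nonempty subsets is inconsistent in $L$. Leaving out the empty subset matters only for logics with $\one\le f$, such as Abelian logic. All proofs below also apply if agendas are multisets and each occurrence is voted on separately.

\subsection{Aggregation procedures}

A \emph{voting rule} is a nonempty family $\W$ of nonempty subsets of $N$ that is closed under supersets. Its members are the \emph{winning coalitions}. The outcome of a profile is the set of formulas $A$ with $\{i\mid A\in J_i\}\in\W$. In the \emph{quota rule} with quota $\kappa\in\{1,\dots,n\}$, a coalition wins if it has at least $\kappa$ members. \emph{Majority} is the case of odd $n\ge3$ and $\kappa=(n+1)/2$.

\begin{definition}
The pair $(\CL,L)$ is \emph{safe} for $\W$ if, for every agenda and every profile of classically consistent judgment sets, the outcome is robustly consistent in $L$. The logic $L$ is \emph{safe} for $\W$ if the same holds for every profile of judgment sets that are robustly consistent in $L$.
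\end{definition}

Our possibility proofs do not assume that individual judgments are complete, and our counterexamples use only complete judgments. So the results hold whether or not completeness is required.

We measure a voting rule by three standard parameters of hypergraphs \citep{Fur88}.
\begin{itemize}
\item The \emph{matching number} $\nu(\W)$ is the largest number of pairwise disjoint winning coalitions.
\item The \emph{covering number} $\tau(\W)$ is the least size of a set that meets every winning coalition. Such a set has a joint veto.
\item The \emph{fractional covering number} $\tau^*(\W)$ is the least total of nonnegative weights on $N$ that give each winning coalition weight at least $1$.
\end{itemize}
We have $1\le\nu\le\tau^*\le\tau$. The condition $\tau^*<2$ says that, for some weighting, every winning coalition has more than half of the total weight. By linear programming duality, after clearing denominators, there are positive integers $k_0,\ell$ and a list of winning coalitions, possibly with repetitions, such that
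\begin{equation}\label{eq:dual}
\text{the list has length }k_0=\tau^*(\W)\,\ell\text{, and each individual is in at most $\ell$ entries.}
\end{equation}

A quota rule has $\tau^*=n/\kappa$ and $\tau=n-\kappa+1$. So majority has $\nu=1$ and $\tau^*<2$, but $\tau=(n+1)/2$. The rule obtained by iterating the majority of three through $s$ tiers has $\nu=1$ and $\tau^*=(3/2)^s$, because its minimal winning coalitions have size $2^s$ and cover the $3^s$ individuals evenly.

\subsection{Summary of results}

\begin{theorem}\label{th:main}
Let $L$ be a logic and $\W$ a voting rule.
\begin{enumerate}
\item If $L$ is of type I, then $(\CL,L)$ is safe for $\W$ iff $\nu(\W)=1$.
\item If $L$ is of type II and proves $\alpha_m$, then
\[
\tau^*(\W)<2\ \Longrightarrow\ (\CL,L)\text{ is safe for }\W\ \Longrightarrow\ \tau^*(\W)\le m.
\]
\item If $L$ is of type III and proves $\alpha_m$, then
\[
\tau(\W)=1\ \Longrightarrow\ (\CL,L)\text{ is safe for }\W\ \Longrightarrow\ \tau(\W)\le m-1.
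\]
\end{enumerate}
In all three cases, safety implies $\nu(\W)=1$.
\end{theorem}

The values of the parameters computed above give the following at once.

\begin{corollary}\label{cor:maj}
For a logic $L$, the following are equivalent.
\begin{enumerate}
\item $(\CL,L)$ is safe for majority for every odd $n\ge3$.
\item $(\CL,L)$ is safe for quota rules with arbitrarily large values of $n-\kappa$.
\item $L$ is not of type III.
\end{enumerate}
If $L$ is of type III and proves $\alpha_m$, then for every $n\ge m$ the pair $(\CL,L)$ is not safe for any quota $\kappa\le n-m+1$. Finally, $(\CL,L)$ is safe for all the iterated majorities of three iff $L$ is of type I.
\end{corollary}

Table~\ref{tab:summary} collects the particular cases established in Sections~\ref{sec:linear} and~\ref{sec:relevant}, where the algebras $\mathbf C_1$ and $\mathbf E_r$ are defined.

\begin{table}[h]
\small
\begin{tabular}{|l|c|c|c|}
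\hline
$L$ & type & $(\CL,L)$ safe for $\W$ iff & $L$ safe for majority\\
\hline
\FL, \MALL, \R, \R with linearity & I & $\nu=1$ & yes\\
\KR & I & $\nu=1$ & yes\\
logic of $\mathbf C_1$ & I & $\nu=1$ & no\\
\MALL with mix, Abelian logic & II & $\tau^*<2$ & no\\
logic of $\mathbf E_r$, $r\ge2$ & III & $\nu=1$ and $\tau\le r$ & no\\
logics with weakening or mingle & III & $\tau=1$ & no\\
\hline
\end{tabular}
\medskip
\caption{Safety on additive agendas.}\label{tab:summary}
\end{table}

\section{Judgment aggregation with classical individuals}\label{sec:two}

In this section we fix a logic $L$ and prove Theorem~\ref{th:main}. We first remove agendas and profiles from the problem.

A \emph{selection} for a list $S_1,\dots,S_k$ of nonempty coalitions, where $k\ge1$, is a map $\sigma$ with $\sigma(t)\in S_t$ for all $t$. The list \emph{vanishes} if
\[
x_{\sigma(1)}\cdots x_{\sigma(k)}\le f
\]
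for every selection $\sigma$ and every orthogonal family $(x_i)_{i\in N}$ in every $L$-algebra.

\begin{lemma}\label{lem:list}
$(\CL,L)$ fails to be safe for $\W$ iff some list of winning coalitions vanishes.
\end{lemma}

\begin{proof}
Suppose that $S_1,\dots,S_k\in\W$ vanishes. Take alternatives indexed by $N$ and new variables $q_1,\dots,q_k$, and put
\[
B_t=q_t\with\bigoplus_{i\in S_t}X_i .
\]
These formulas are distinct and classically contingent, so together with their negations they form an agenda. Let individual $i$ accept the formulas that are true when $p_i$ and all $q_t$ are true and the other $p_j$ are false. Then $i$ accepts $B_t$ iff $i\in S_t$, so every $B_t$ is in the outcome. Under any assignment $h$, the product of the $h(B_t)$ lies below the join, over all selections $\sigma$, of the products $\prod_t h(X_{\sigma(t)})$. Each of these is at most $f$ by Lemma~\ref{lem:alt}. So $B_1,\dots,B_k$ is inconsistent.

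Conversely, suppose that $A_1,\dots,A_k$ are in the outcome of a profile and are together inconsistent in $L$. Let $S_t\in\W$ be the set of individuals who accept $A_t$, and let $v_i$ be a classical valuation satisfying $J_i$. Given an orthogonal family $(x_i)_{i\in N}$, define
\[
h(p)=\bigvee\{x_i\mid v_i(p)=1\},
\]
with $h(p)=\neg\bigvee_{i\in N}x_i$ if that set is empty. We claim that, for every additive $A$,
\[
v_i(A)=1\ \Longrightarrow\ x_i\le h(A),\qquad\qquad v_i(A)=0\ \Longrightarrow\ x_i\perp h(A).
\]
For variables this follows from the definition and orthogonality. The steps for $\with$ and $\oplus$ hold because the elements orthogonal to $x_i$ are closed downwards and under joins. For negation, $x_i\perp h(A)$ means $x_i\le h(\neg A)$, and $x_i\le h(A)$ implies $x_i\perp h(\neg A)$. This proves the claim. For any selection we now have $x_{\sigma(t)}\le h(A_t)$, and so $\prod_t x_{\sigma(t)}\le f$.
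\end{proof}

\begin{example}
The discursive dilemma corresponds to the list $\{1,2\},\{1,3\},\{2,3\}$. Apart from the variables $q_t$, its profile is the following.
\begin{center}
\begin{tabular}{cccc}
 & $X_1\oplus X_2$ & $X_1\oplus X_3$ & $X_2\oplus X_3$\\
\hline
$i_1$ & 1 & 1 & 0\\
$i_2$ & 1 & 0 & 1\\
$i_3$ & 0 & 1 & 1\\
\hline
maj. & 1 & 1 & 1
\end{tabular}
\end{center}
The selections give the products $x_i^2x_j$, for $i\neq j$, and $x_1x_2x_3\le(x_1\vee x_2)^2x_3$. So this outcome is inconsistent exactly when $L$ proves $\alpha_2$.
\end{example}

\subsection{Possibility results}

\begin{lemma}\label{lem:degree}
Suppose that $S_1,\dots,S_k$ vanishes and that some individual belongs to at least $a\ge1$ entries. Then $k>a$, and $x^ay_1\cdots y_{k-a}\le f$ for every orthogonal family $x,y_1,\dots,y_{k-a}$ in every $L$-algebra.
\end{lemma}

\begin{proof}
After reordering the list, there is a selection $\sigma$ that is constant on $\{1,\dots,a\}$. Put $z_t=x$ for $t\le a$ and $z_t=y_{t-a}$ for $t>a$. If $\sigma(s)\ne\sigma(t)$, then $s\neq t$ and one of them exceeds $a$, so $z_s\perp z_t$. Hence the elements $x_i=\bigvee\{z_t\mid\sigma(t)=i\}$, for $i$ in the image of $\sigma$, form an orthogonal family. Extend it to $N$ by Lemma~\ref{lem:alt}. Then $\prod_t z_t\le\prod_t x_{\sigma(t)}\le f$, which is the required inequality.

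If $k=a$, this says that $x^k\le f$ for all $x$. Then $z\le\one\vee z\le(\one\vee z)^k\le f$ for all $z$, contrary to non-degeneracy.
\end{proof}

\begin{proposition}\label{prop:pos}
Suppose that $(\CL,L)$ is not safe for $\W$. Then $\tau(\W)>1$. If $\nu(\W)=1$, then $L$ proves some $\alpha_m$. If $\tau^*(\W)<2$, then $L$ is of type III.
\end{proposition}

\begin{proof}
Take a vanishing list $S_1,\dots,S_k$ of winning coalitions. By Lemma~\ref{lem:degree}, no individual belongs to all entries. So $\tau(\W)>1$ and $k\ge2$.

If $\nu(\W)=1$, then $S_1$ and $S_2$ meet. Lemma~\ref{lem:degree} with $a=2$ gives $k\ge3$ and $\alpha_{k-1}$.

If $\tau^*(\W)<2$, then $\nu(\W)=1$, so $L$ proves some $\alpha_m$. Take weights of total less than $2$ that give each entry weight at least $1$. Summing over the list shows that some individual belongs to $a>k/2$ entries. Put $b=k-a$. Lemma~\ref{lem:degree} gives $a>b\ge1$. If $d\perp d$ and $z\perp d$, then $z$ together with $b$ copies of $d$ is an orthogonal family, so $z^ad^b\le f$. Thus $L$ proves $\beta_{a,b}$.
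\end{proof}

\subsection{Impossibility results}

We now have to construct vanishing lists from a single provable test sequent. The first observation is that $\alpha_m$ produces self-orthogonal elements from any orthogonal family.

\begin{lemma}\label{lem:core}
If $L$ proves $\alpha_m$, then the following hold in every $L$-algebra.
\begin{enumerate}
\item The product of an orthogonal family with $m+1$ members is at most $f$.
\item If $d\perp d$, then $d^{\,2+j(m-1)}\le f$ for all $j\ge0$.
\item Let $(x_i)_{i\in I}$ be orthogonal, with $|I|\ge m$, and put
\[
u=\bigvee_{i\in I}x_i,\qquad c=\bigvee_{T\subseteq I,\ |T|=m}\ \prod_{i\in T}x_i .
\]
Then $u\perp c$ and $c\perp c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $y_0,\dots,y_m$ is orthogonal, so is $y_0\vee y_1,y_2,\dots,y_m$. Apply $\alpha_m$ and use $y_0y_1\le(y_0\vee y_1)^2$.

(2) If $z\perp d$, then $z$ together with $m$ copies of $d$ is an orthogonal family. By (1), $zd^{m-1}\perp d$. Start with $z=d$ and repeat this step $j$ times.

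(3) Let $|T|=m$. The product $x_j\prod_{i\in T}x_i$ is at most $f$, by $\alpha_m$ if $j\in T$ and by (1) otherwise. Taking joins gives $u\perp c$. In particular $c$ is orthogonal to every $x_i$, so $c$ together with $(x_i)_{i\in T}$ is an orthogonal family. By (1), $c\prod_{i\in T}x_i\le f$. Taking the join over $T$ gives $c\perp c$.
\end{proof}

We shall twice use the following way of grouping a selection.

\begin{lemma}\label{lem:deal}
Suppose that a list has $mj$ entries and each individual belongs to at most $j$ of them. For any selection, the positions can be split into $j$ groups of size $m$, in each of which the selected individuals are distinct.
\end{lemma}

\begin{proof}
Renumber the positions so that those with the same selected individual are consecutive, and group them by their residue modulo $j$.
\end{proof}

\begin{proposition}\label{prop:frac}
If $L$ proves $\alpha_m$ and $\tau^*(\W)>m$, then $(\CL,L)$ is not safe for $\W$.
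\end{proposition}

\begin{proof}
Take the list in \eqref{eq:dual}, so that $k_0\ge m\ell+1$. Choose $j\ge2$ with $j\equiv2\pmod{m-1}$ and $j\ge\ell(m\ell+1)$. Concatenate $\lfloor j/\ell\rfloor$ copies of the list. Each individual is then in at most $j$ entries, and the length is at least
\[
(m\ell+1)(j/\ell-1)=mj+j/\ell-(m\ell+1)\ge mj .
\]
Keep the first $mj$ entries.

Let $(x_i)_{i\in N}$ be orthogonal. Since $n\ge\tau^*(\W)>m$, we can form the element $c$ of Lemma~\ref{lem:core}(3). By Lemma~\ref{lem:deal}, the product of any selection is at most $c^j$. By Lemma~\ref{lem:core}(2) and (3), $c^j\le f$. So the list vanishes, and Lemma~\ref{lem:list} applies.
\end{proof}

The sequent $\beta_{a,b}$ gives an imbalance between the two sides of an orthogonal pair. In the presence of $\alpha_m$, the imbalance can be made arbitrarily large.

\begin{lemma}\label{lem:amp}
Suppose that $L$ proves $\alpha_m$ and $\beta_{a,b}$. Put
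\[
a_1=1+(m-1)(a-1),\qquad b_1=1+(m-1)(b-1),
\]
so that $a_1>b_1\ge1$. In every $L$-algebra, if $d\perp d$ and $z\perp d$, then $z^{a_1^s}\,d^{\,b_1^s}\le f$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Let $g=z^{a-1}d^{b-1}$. If $y\perp d$, then $y\vee z\perp d$, and so
\[
ygd=yz^{a-1}d^b\le(y\vee z)^ad^b\le f .
\]
That is, $y\perp d$ implies $yg\perp d$. Applying this $m-1$ times, starting with $y=z$, we obtain $zg^{m-1}d\le f$. This says that $z^{a_1}\perp d^{b_1}$.

Moreover $2b_1=2+2(b-1)(m-1)$, so $d^{b_1}\perp d^{b_1}$ by Lemma~\ref{lem:core}(2). Thus the pair $(z^{a_1},d^{b_1})$ satisfies the same hypotheses as $(z,d)$. The lemma follows by induction on $s$.
\end{proof}

\begin{proposition}\label{prop:cover}
If $L$ proves $\alpha_m$ and $\beta_{a,b}$, and $\tau(\W)\ge m$, then $(\CL,L)$ is not safe for $\W$.
\end{proposition}

\begin{proof}
Choose $s$ with $a_1^s\ge|\W|\,b_1^s$. Write down $b_1^s$ copies of an enumeration of $\W$, and append copies of $N$ until the list has length $a_1^s+mb_1^s$.

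Let $(x_i)_{i\in N}$ be orthogonal, define $u$ and $c$ as in Lemma~\ref{lem:core}(3), and let $\sigma$ be a selection. The individuals selected within one copy of $\W$ form a set that meets every winning coalition. There are therefore at least $m$ of them. In each copy, mark $m$ positions whose selected individuals are distinct. The product over these $m$ positions is at most $c$. Exactly $a_1^s$ positions of the list are unmarked, and each contributes a factor that is at most $u$. Hence
\[
\prod_t x_{\sigma(t)}\le u^{a_1^s}\,c^{\,b_1^s}\le f ,
\]
by Lemma~\ref{lem:core}(3) and Lemma~\ref{lem:amp}. So the list vanishes, and Lemma~\ref{lem:list} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
A list of two disjoint coalitions vanishes in every logic, so safety implies $\nu(\W)=1$. The three sufficient conditions follow from Proposition~\ref{prop:pos}. The bounds in (2) and (3) are Propositions~\ref{prop:frac} and~\ref{prop:cover}.
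\end{proof}

\section{Judgment aggregation in extensions of linear logic}\label{sec:linear}

For several familiar classes of logics the classification takes a simpler form.

\begin{proposition}\label{prop:struct}
Let $L$ be a logic.
\begin{enumerate}
\item If $L$ has weakening or mingle, then $L$ is of type III, and $(\CL,L)$ is safe for $\W$ iff $\tau(\W)=1$.
\item If $L$ has contraction, then it is not of type II. So $(\CL,L)$ is safe for majority for all odd $n\geq3$ iff it is safe for all rules with $\nu=1$.
\item If $L$ is the logic of a class of linearly ordered algebras, then $(\CL,L)$ is safe for majority for all odd $n\geq3$ iff $L$ proves no $\beta_{a,b}$.
\item If $L$ has mix and proves no $\beta_{a,b}$, then $L$ is of type II, and $(\CL,L)$ is safe for $\W$ iff $\tau^*(\W)<2$. This applies to every logic between \FL with mix and Abelian logic.
\end{enumerate}
\end{proposition}

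\begin{proof}
(1) In both cases $x^2y\le xy$. This gives $\alpha_2$ and $\beta_{2,1}$, and we apply Theorem~\ref{th:main}(3) with $m=2$.

(2) If $d\perp d$ and $z\perp d$, then $\alpha_m$ gives $z^2d^{m-1}\le f$. Contraction gives $d\le d^{m-1}$, so $\beta_{2,1}$ follows.

(3) By Corollary~\ref{cor:maj}, it suffices to derive $\alpha_m$ from $\beta_{a,b}$ in a chain, where $m=a+b-1$. In an orthogonal family $x_1,\dots,x_m$, let $z$ be a largest member and $d$ a largest among the remaining members. Then $d\le z$ and $z\perp d$, so $d\perp d$. Since $a\ge2$, we get $x_1^2x_2\cdots x_m\le z^2d^{m-1}\le z^ad^b\le f$.

(4) Mix gives $f^\ell\le f$ for all $\ell\ge1$. For an orthogonal family, $x_1^2x_2x_3=(x_1x_2)(x_1x_3)\le f^2\le f$. So $L$ proves $\alpha_3$ and is of type II. If $\tau^*(\W)\ge2$, keep $2\ell$ entries of the list in \eqref{eq:dual}. By Lemma~\ref{lem:deal}, any selection splits into $\ell$ pairs of distinct individuals, so its product is at most $f^\ell\le f$. Thus the list vanishes. Finally, the integers satisfy mix, and they refute every $\beta_{a,b}$ with $z=1$ and $d=-1$.
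\end{proof}

So mix is exactly compatible with weighted majority voting: in \MALL with mix, a rule is safe iff its winning coalitions are all majorities for one weighting of the individuals.

\subsection{Individuals who reason in the collective logic}

We turn to the safety of $L$ itself. An inconsistent multiset is \emph{minimal} if none of its nonempty proper submultisets is inconsistent. The next lemma is a version, for whole logics, of the characterisation by the median property \citep{NP07,Por17}. We include a proof because, without weakening and contraction, a robustly consistent set need not extend to a complete one.

\begin{lemma}\label{lem:median}
Fix an odd $n\ge3$. A logic $L$ is safe for majority iff every minimal inconsistent multiset of additive formulas has at most two members. In that case $L$ is safe for every $\W$ with $\nu(\W)=1$.
\end{lemma}

\begin{proof}
Suppose that the condition holds and $\nu(\W)=1$. An outcome that is not robustly consistent contains an inconsistent set of one or two formulas. Some individual accepts all of these, which is impossible.

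Conversely, let $A_1,\dots,A_k$ be minimal inconsistent, with $k\ge3$. Put $B_t=A_t\with q_t$, where the $q_t$ are new variables. The set of all $B_t$ is inconsistent. Its nonempty proper subsets are consistent, as we see by substituting $A_t$ for $q_t$. Let
\[
K_s=\{B_t\mid t\ne s\}\cup\{\neg B_s\}.
\]
We check that $K_s$ is robustly consistent. Suppose that $\Gamma,\neg B_s$ is inconsistent for some $\Gamma\subseteq\{B_t\mid t\ne s\}$. Then so is $\Gamma,\neg q_s$, and $q_s$ does not occur in $\Gamma$. If $\Gamma$ is nonempty, assign $f$ to $q_s$. Since $\one\le\neg f$, it follows that $\Gamma$ is inconsistent, a contradiction. If $\Gamma$ is empty, then $z\le\neg\neg z\le f$ for all $z$, contrary to non-degeneracy.

Hence the $B_t$ and their negations form an agenda, on which each $K_s$ is complete and robustly consistent. Divide $N$ into three groups of size less than $n/2$ and give them $K_1$, $K_2$ and $K_3$. Each $B_t$ is rejected by at most one group, so majority accepts all of them.
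\end{proof}

\begin{proposition}\label{prop:bounds}
Let $L$ be a logic.
\begin{enumerate}
\item If $L$ is safe for majority, then $L$ is of type I.
\item If no multiset of three or more copies of $p\with\neg p$ is inconsistent in $L$, then no multiset of three or more additive formulas is, and $L$ is safe for majority.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Suppose that $(\CL,L)$ is not safe for some $\W$ with $\nu(\W)=1$. By Lemma~\ref{lem:median}, some outcome contains an inconsistent set of at most two formulas. The proof of Lemma~\ref{lem:list} then gives a vanishing list of at most two winning coalitions. They have a common member, which contradicts Lemma~\ref{lem:degree}. So $(\CL,L)$ is safe for all rules with $\nu=1$, including the iterated majorities. By Corollary~\ref{cor:maj}, $L$ is of type I.

(2) Given $k\ge3$, choose $d$ with $d\perp d$ and $d^k\not\le f$, and assign $d$ to every variable. By induction on an additive formula $A$, we have $d\le h(A)$ and $d\perp h(A)$. So the product of any $k$ additive formulas is at least $d^k$, and hence is not below $f$. Now apply Lemma~\ref{lem:median}.
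\end{proof}

Part (2) describes exactly the logics to which the argument of \citet{Por17} applies. Part (1) shows that adding mix to \MALL already destroys safety in the present sense, although the pair with \CL remains safe for majority.

\begin{example}
For $j\in\{1,2\}$, let $\mathbf C_j$ be the chain $-\infty<0<\dots<j<+\infty$. Its product is addition, where $-\infty$ is absorbing and sums above $j$ are replaced by $+\infty$. The unit is $0$ and $f=j$, so $\neg x=j-x$. These are linearly ordered \R-algebras.

In $\mathbf C_2$ the integer $1$ is self-orthogonal, and the product of three or more copies of it is $+\infty$. So Proposition~\ref{prop:bounds}(2) applies to every logic valid in $\mathbf C_2$. This recovers the theorems of \citet{Por17} for \MALL and \R. It also covers their extensions by the linearity axiom, and so confirms the suggestion about uninorm logics in Section~9 of that paper.

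In $\mathbf C_1$ the family of integers $1,0,\dots,0$ is orthogonal and refutes $\alpha_m$. So the logic of $\mathbf C_1$ is of type I.
\end{example}

\section{Judgment aggregation in extensions of relevant logic}\label{sec:relevant}

We now close the gap between the two parts of Proposition~\ref{prop:bounds} for logics that are involutive and distributive and prove $p\with\neg p\vdash{}$. The last condition is excluded middle. Every extension of \R satisfies it, because $d\le d^2\le f$ whenever $d\perp d$.

For such a logic $L$, let $(C,D)$ be the first of the following pairs that is consistent in $L$:
\[
(q\with\neg q,\ q'\with\neg q'),\qquad(q,\ q'\with\neg q'),\qquad(q,\ q').
\]
The last pair is consistent by non-degeneracy. The three cases reflect the three nontrivial varieties of distributive lattices with involution \citep{Kal58}, although we do not use that classification. For $m\ge2$, consider the sequents
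\begin{align*}
(\delta_m)&\qquad X_0,X_1,\dots,X_m\vdash\\
(\gamma_m)&\qquad X_1\with C,\ X_1\with D,\ X_2,\dots,X_m\vdash
\end{align*}
The alternatives are indexed by $\{0,\dots,m\}$ in the first and by $\{1,\dots,m\}$ in the second, and they do not contain $q$ or $q'$.

\begin{theorem}\label{th:one}
Let $L$ be an involutive distributive logic that proves $p\with\neg p\vdash{}$. Then $L$ is safe for majority iff there is no $m\ge2$ such that $L$ proves both $\delta_m$ and $\gamma_m$.
\end{theorem}

\begin{proof}
Suppose first that $L$ is not safe. By Lemma~\ref{lem:median} there is a minimal inconsistent multiset $A_1,\dots,A_k$ with $k\ge3$. We derive $\delta_m$ and $\gamma_m$ for $m=k-1$.

By involution and distributivity, we may write each $A_t$ as a disjunction of \emph{terms}, that is, of additive conjunctions of literals. Two terms \emph{clash} if one contains a variable and the other contains its negation. A term is \emph{clean} if it does not clash with itself.

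\emph{Claim.} Let $T_t$ be a disjunct of $A_t$, for each $t$. Let $z_1,\dots,z_k$ be elements of an $L$-algebra such that $z_s\perp z_t$ whenever $T_s$ clashes with $T_t$, including the case $s=t$. Then $z_1\cdots z_k\le f$.

To see this, let $h(p)$ be the join of the $z_t$ such that $p$ is a conjunct of $T_t$, or $\neg\bigvee_t z_t$ if there is none. If $\neg p$ is a conjunct of $T_s$, then $z_s\perp h(p)$. Hence $z_t\le h(T_t)\le h(A_t)$ for all $t$, and the claim follows.

Each $A_t$ is consistent, so it has a consistent disjunct $T_t$. This term is clean, because $L$ proves $p\with\neg p\vdash{}$. The claim therefore applies to every orthogonal family $z_1,\dots,z_k$, and gives $\delta_m$.

The pair $A_1,A_2$ is also consistent. So these formulas have disjuncts $T_1',T_2'$ that form a consistent pair, and in particular do not clash. If $(C,D)$ is the second pair, then the first pair is inconsistent, so one of $T_1',T_2'$ is clean. Exchanging $A_1$ and $A_2$ if necessary, we may assume that $T_1'$ is. If $(C,D)$ is the third pair, then the second is inconsistent, so both terms are clean. In all cases, $T_1'$ is clean unless $C=q\with\neg q$, and $T_2'$ is clean unless $D=q'\with\neg q'$.

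Let $z_1,\dots,z_k$ be the values of the formulas of $\gamma_m$ under some assignment. Any two of them with distinct indices are orthogonal, except possibly $z_1$ and $z_2$. Moreover, $z_1\perp z_1$ if $C=q\with\neg q$, and $z_2\perp z_2$ if $D=q'\with\neg q'$. So the claim applies to $T_1',T_2',T_3,\dots,T_k$, and gives $\gamma_m$.

For the other direction, suppose that $L$ proves $\delta_m$ and $\gamma_m$. Take alternatives indexed by the subsets of $\{1,\dots,2m\}$ of size one or two. For $1\le t\le 2m$, put
\[
A_t=X_{\{t\}}\ \oplus\ \bigoplus_{s>t}\bigl(X_{\{s,t\}}\with C\bigr)\ \oplus\ \bigoplus_{s<t}\bigl(X_{\{s,t\}}\with D\bigr),
\]
omitting empty disjunctions. By Lemma~\ref{lem:alt}, any one alternative can be given any value, independently of $q$ and $q'$. So each $A_t$ is consistent. For $t<s$, choose $h$ with $h(C)h(D)\not\le f$ and $h(X_{\{s,t\}})=h(C)\vee h(D)$. Then $h(A_t)\ge h(C)$ and $h(A_s)\ge h(D)$, so the pair $A_t,A_s$ is consistent. By Lemma~\ref{lem:median}, it remains to show that $A_1,\dots,A_{2m}$ is inconsistent.

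Fix an assignment and choose one disjunct from each $A_t$. We must show that the product of their values is at most $f$. Label each factor by the index of its alternative. Factors with different labels are orthogonal. A label $i$ occurs at most twice, and if it occurs twice, the two factors are the values of $X_i\with C$ and $X_i\with D$. So we can split the factors into two groups of size $m$, with no label repeated inside a group.

Let $y$ be the product of the first group, and let $z$ be a factor in the second. If the label of $z$ does not occur in the first group, then $yz\le f$ by $\delta_m$. If it does, then $yz\le f$ by $\gamma_m$, applied through Lemma~\ref{lem:alt} to the values of the $m$ alternatives that label the first group. Hence $y$ and the $m$ factors of the second group form an orthogonal family. By $\delta_m$, its product is at most $f$.
\end{proof}

\begin{example}
The logic of $\mathbf C_1$ is of type I, but it is not safe for majority. The self-orthogonal elements of $\mathbf C_1$ are $-\infty$ and the unit, so $(C,D)$ is the second pair. The value of $D$ is always at most the unit, which gives $\gamma_2$. At most one member of an orthogonal family exceeds the unit, which gives $\delta_2$.
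\end{example}

\subsection{The case of Boolean negation}

Under explosion, the additive connectives of an extension of \R form a Boolean algebra. Every multiset that contains $p\with\neg p$ is then inconsistent, so Proposition~\ref{prop:bounds}(2) does not apply.

We use the following finite symmetric relation algebras; see \citet{Mad06} for background. For $r\ge2$, let $U$ be a set of $r$ points, one of which is called $o$. Define a commutative product on points by
\[
o\cdot u=\{u\},\qquad u\cdot u=U\ \ (u\ne o),\qquad u\cdot v=U\setminus\{o\}\ \ (u,v,o\text{ distinct}),
\]
and extend it to subsets by taking unions. Let $\mathbf E_r$ be the power set of $U$ with this product, the unit $\{o\}$, and $f=U\setminus\{o\}$.

If $u,v,w\ne o$, then $w\in u\cdot v$, so $(u\cdot v)\cdot w=U$. Hence the product is associative, and any product of three or more points other than $o$ is $U$. It is residuated because it preserves unions, and it satisfies contraction because $u\in u\cdot u$. Two sets are orthogonal iff they are disjoint, so negation is complementation. Thus $\mathbf E_r$ is a \KR-algebra.

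\begin{corollary}\label{cor:kr}
An involutive distributive logic with explosion is safe for majority iff it is of type I. In particular, both \KR and $(\CL,\KR)$ are safe for every voting rule with $\nu=1$.
\end{corollary}

\begin{proof}
Such a logic proves $p\with\neg p\vdash{}$, and $(C,D)=(q,q')$. Then $\gamma_m$ is equivalent to $\alpha_m$, which implies $\delta_m$ by Lemma~\ref{lem:core}(1). So the first assertion follows from Theorem~\ref{th:one}. In $\mathbf E_{m+1}$, the $m$ singletons other than $\{o\}$ refute $\alpha_m$. Hence \KR is of type I, and we conclude by Lemma~\ref{lem:median} and Theorem~\ref{th:main}.
\end{proof}

\subsection{Sharpness of the bounds}

The same algebras show that the constants in Theorem~\ref{th:main} must depend on the logic.

\begin{proposition}\label{prop:sharp}
Let $L_r$ be the logic of $\mathbf E_r$, where $r\ge2$.
\begin{enumerate}
\item $L_r$ is of type III and proves $\alpha_{r+1}$. The pair $(\CL,L_r)$ is safe for $\W$ iff $\nu(\W)=1$ and $\tau(\W)\le r$. In particular, it is safe for majority iff $n\le2r-1$.
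\item If $m-2$ is a prime power, there are a logic $L$ of type II that proves $\alpha_m$ and a rule $\W$ with $\tau^*(\W)>m-2$ for which $(\CL,L)$ is safe.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Among $r+1$ pairwise disjoint subsets of $U$, one is empty. This gives $\alpha_{r+1}$. The only self-orthogonal set is empty, which gives $\beta_{2,1}$. So the conditions on $\W$ are necessary by Theorem~\ref{th:main}.

Suppose that they hold, and take a list of $k$ winning coalitions. Since $\tau(\W)\le r$ and $\nu(\W)=1$, there is a selection that uses at most $r$ individuals, at most two if $k=3$, and only one if $k\le2$. Assign distinct singletons to the individuals used, giving $\{o\}$ to one who is selected least often. Assign $\emptyset$ to everyone else. This is an orthogonal family.

If one individual is used, the product of the selection is $\{o\}$. If two are used, then $k\ge3$, so the other singleton occurs at least twice and the product is $U$. If three or more are used, then $k\ge4$, so at least $\lceil2k/3\rceil\ge3$ factors differ from $\{o\}$ and the product is again $U$. In no case is the product below $f$. So no list of winning coalitions vanishes.

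(2) Let $r=m-1$, and let $L$ be the logic of the class consisting of $\mathbf E_r$ and the integers. An orthogonal family of integers has at most one positive member $x$, and then all the others are at most $-x$. Since $m\ge3$, the integers satisfy $\alpha_m$. They refute every $\beta_{a,b}$, so $L$ is of type II.

Let $N$ be the set of points of a projective plane of order $r-1$, and let a coalition win if it contains a line. Any two lines meet and each has $r$ points, so $\nu=1$ and $\tau\le r$. By (1), $(\CL,L_r)$ is safe for this rule. Hence so is $(\CL,L)$, since $L$ is weaker than $L_r$. The lines cover the points evenly, so $\tau^*=(r^2-r+1)/r>m-2$.
\end{proof}

Thus the bound $m-1$ in Theorem~\ref{th:main}(3) is attained for every $m$, with classical logic covering $m=2$. It also follows that Corollary~\ref{cor:maj} cannot be tested on any fixed number of individuals.

\section{Related work}\label{sec:related}

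The closest work is \citet{Por17}, which builds on \citet{Por13}. We have taken from it robust consistency, the safety of a logic, and the use of different logics for individuals and for the group. Its possibility theorems, in Sections 7.1, 8 and 9.1, rest on the two-formula property of additive sequents, which it credits to \citet{HG03}. \citet{Por18} uses the same property for an intuitionistic linear logic with strong negation. These papers examine particular systems. Theorems~\ref{th:main} and~\ref{th:one} give criteria for whole classes of logics, and yield safe logics that lack the two-formula property.

For a fixed agenda and a single standard of consistency, the safe rules are understood through minimal inconsistent sets \citep{NP07,DL07,EGP12}. In particular, the admissible quotas vary gradually with the size of those sets. \citet{End18} separates the constraint on individuals from the constraint on the outcome, and characterises the pairs of constraints for which majority succeeds. In those results the agenda or the constraints are given. Here the collective standard is a logic, which applies to all agendas and is closed under substitution. This is what makes Lemma~\ref{lem:amp} possible and removes the intermediate quotas.

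General impossibility theorems are known for monotonic logics \citep{Die07} and for nonmonotonic logics \citep{Wen18}. \citet{EPZ15} give an algebraic treatment, and \citet{NO26} obtain an Arrow-type theorem for agendas of modal formulas. Our classification has a different purpose, namely to locate the point at which a substructural standard of collective consistency stops supporting majority voting.

Finally, the link between weights and lists of coalitions in \eqref{eq:dual} is classical. It underlies the characterisation of weighted games by trade robustness \citep{TZ99} and the coherence condition of \citet{MP26}, who axiomatise a logic with an operator for strict majority. Proposition~\ref{prop:struct}(4) uses this known duality to show that the same boundary is drawn by the mix rule, in a language with no operator for counting.

\section{Conclusions and future work}\label{sec:conclusion}

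For additive agendas and classically consistent individuals, we have determined the commutative substructural logics in which majority voting is safe for all electorates. The remaining logics impose a veto group of bounded size on every safe voting rule. When the individuals share the logic of the group, we have characterised safety for a class that contains all extensions of \R. In both settings the group can keep all classical entailments between two additive formulas, as \KR shows.

Several questions remain. In types II and III, Theorem~\ref{th:main} bounds the safe rules from both sides but does not determine them for every logic. For logics outside the class of Theorem~\ref{th:one}, the safety of $L$ itself is settled here only in the cases covered by Proposition~\ref{prop:bounds}. Our proofs also use exchange throughout, and we do not know whether a similar trichotomy holds for the Lambek calculus with additives.

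\end{document}
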